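# THE EXACT WIDTH OF ROTATIVE FACTORIZATION MACHINES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The product of $m$ feature embeddings is the basic unit of a factorization machine. Rotative Factorization Machines (RFM) replace it by unit-modulus rotations whose angles are mixed by self-attention. The design rests on two premises: rotations subsume products, and attention makes rotations more expressive. We determine how many rotations are needed to represent one product exactly on large vocabularies, with no restriction on the embeddings, the attention function or the readout weights. Without attention, the answer is exactly $2^m$. With one self-attentive rotation layer, it is $2^{\Theta(\sqrt m)}$. Attention therefore gives an exponential saving on a target that contains no feature dependencies, yet no choice of attention brings the width down to a polynomial. The upper bound comes from a residue formula in which each query feature chooses its own interpolation node. Rank arguments cannot give the lower bound, because the target has tensor rank one. We prove it by making the phases algebraic and showing that the cancellation of their poles forces many symmetries.

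## 1 INTRODUCTION

Models for click-through prediction and recommendation are built from products of feature embeddings. Factorization machines (Rendle, 2010) use products of two embeddings. AFN (Cheng et al., 2020), ARM-Net (Cai et al., 2021) and EulerNet (Tian et al., 2023) use products of many, with learned exponents. The modulus of such a product can grow exponentially with its order.

The paper *Rotative Factorization Machines* (cited below as [RFM]) removes the modulus. Each feature becomes an angle, and an interaction becomes a rotation $\exp(i\sum_l\alpha_l\theta_l)$. The coefficient $\alpha_l$ may be fixed (*field-aware*), depend on feature $l$ (*instance-aware*), or depend on feature $l$ and a query feature (*relation-aware*). Self-attention implements the last option.

Two questions remain open there. First, how many rotations does an ordinary product cost? Lemma A.2 of [RFM] approximates a product by one rotation, but only when all factors are close to 1. Second, how much does attention help? The available evidence is an ablation study.

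We answer both questions for exact representation. A product of order $m$ costs exactly $2^m$ field-aware or instance-aware rotations, and $2^{\Theta(\sqrt m)}$ relation-aware rotations. The lower bounds allow arbitrary embedding tables and arbitrary pairwise attention, with no continuity, dimension or norm assumption. The known $2^m$ bound for shallow networks (Lin et al., 2017) requires the inputs to enter linearly, so it does not apply to learned embeddings. To our knowledge, neither side of the $2^{\Theta(\sqrt m)}$ bound was known.

## 2 PRELIMINARY

There are $m\ge2$ feature fields. We identify each feature of field $l$ with its scalar embedding in the target, so the vocabulary is a bounded set $X_l\subset\mathbb R$. The target is
$$P(x)=x_1x_2\cdots x_m,\qquad x\in X_1\times\cdots\times X_m .$$
A *phase* is any function with values on the unit circle. We consider two kinds of rotation, in which every factor is a phase:
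$$\text{instance-aware: }\prod_{l}u_l(x_l),\qquad\quad \text{relation-aware with query field } j:\ \prod_{l\ne j}u_l(x_j,x_l).$$
The first kind includes field-aware rotations, and the second includes the first. Let $d_{\rm ins}$ and $d_{\rm rel}$ be the least numbers of rotations of each kind of which $P$ is a complex linear combination. Different terms may have different query fields.

**Connection with RFM.** A self-attentive rotation layer outputs the angles
$$\tilde\theta_j=\sum_l\alpha_{j,l}\,\theta^V_l,\qquad \alpha_{j,l}=\mathrm{Sigmoid}\big(w^\top\cos(\theta^Q_j-\theta^K_l)\big).$$
Every coordinate of $e^{i\tilde\theta_j}$ is relation-aware, with or without a residual connection. We study one layer followed by the linear readout $\sum_tc_t(\cos\tilde\theta_t+\sin\tilde\theta_t)$, without normalization or modulus amplification. This is the configuration analyzed in Appendices A.2 and A.3 of [RFM]. Each angle contributes two rotations, so computing $P$ requires at least $d_{\rm rel}/2$ angles.

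Conversely, on finite vocabularies a readout of $d_{\rm rel}$ angles suffices. Take the real part of a representation and use one head per term. Set the value angles to $4\pi$, and write each required angle as $4\pi\alpha$ with $\alpha\in[\frac14,\frac34)$. Any table of attention logits is a combination of rank-one sign matrices, so it has the form $w^\top\cos(\theta^Q-\theta^K)$. As in [RFM], the query and key dimension then depends on the vocabulary.

## 3 METHODOLOGY

We first treat rotations without attention (Section 3.1) and then construct the relation-aware representation (Section 3.2). The lower bounds are proved in Appendix A.

### 3.1 INSTANCE-AWARE ROTATIONS

Every complex number of modulus at most 2 is a sum of two unit numbers. Hence
$$\text{a bounded function is a constant times a sum of two phases of the same arguments.}\tag{1}$$
Applying this to each $x_l$ gives $2^m$ rotations. No choice of embeddings does better.

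**Theorem 3.1.** *There is $n_0=n_0(m)$ such that $d_{\rm ins}=2^m$ whenever every $X_l$ has at least $n_0$ elements. See the proof in Appendix A.2.*

The reason is that an algebraic phase with a pole at a complex point has a zero at the conjugate point, whereas $x_l$ has poles at both. No rotation can serve both points, so each field doubles the number of terms.

### 3.2 RELATION-AWARE ROTATIONS

Split the fields into at most $b$ blocks, indexed by $\beta=1,2,\dots$, each of size at most $e$. We will pay for (1) only inside the block of the query field. Every other block will cost a single factor of 2.

**Reduction to Factors Near One.** The product $P$ is the coefficient of $t^m$ in $\prod_l(1+tx_l)$. By interpolation, it is a fixed combination of the values of this polynomial at any $m+1$ distinct small $t$. It therefore suffices to represent $\prod_ly_l$ for $|y_l-1|\le\delta$, where we may choose $\delta>0$.

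**Encoding a Modulus as a Pole.** For block $\beta$, use the coordinate $w$ defined by
$$\zeta=4\beta+\tfrac12(w+w^{-1}).$$
Let $w_\beta$ be a preimage of $\zeta=i$. It is neither real nor on the unit circle. For $|a|=1$ put
$$\varphi_a(w)=\frac{w-\bar a}{w-a}.$$
For non-real $a$, this has modulus one at every real $w$. The function $a\mapsto|\varphi_a(w_\beta)|$ is real-analytic and equals 1 only at $a=\pm1$. So we can assign to the fields $l$ of the block disjoint closed arcs of the open upper semicircle on which it is strictly monotone. Let $r_l$ be its value at the midpoint of arc $l$.

For small $\delta$, each $y_l$ determines a point $a_l$ of its arc with $|\varphi_{a_l}(w_\beta)|=r_l|y_l|$. Up to a constant and an instance-aware rotation, $\prod_l y_l$ then equals
$$\prod_\beta Q_\beta(w_\beta),\qquad Q_\beta(w)=\prod_{l\in\beta}\varphi_{a_l}(w).$$

**Coupling the Blocks.** Define
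$$G_\beta(\zeta)=\frac{(w_\beta-w^{-1})\,Q_\beta(w)-(w_\beta-w)\,Q_\beta(w^{-1})}{w-w^{-1}}.\tag{2}$$
The right side is invariant under $w\mapsto w^{-1}$, so it is rational in $\zeta$. Its singularities at $w=\pm1$ are removable, and
$$G_\beta(i)=Q_\beta(w_\beta),\qquad G_\beta(\infty)=Q_\beta(0).$$
Its poles are simple and lie at the real points $\zeta_j=4\beta+\operatorname{Re}a_j$ for $j\in\beta$, with residues
$$R_j=\tfrac12(1-\bar a_j^{\,2})(w_\beta-\bar a_j)\prod_{l\in\beta\setminus j}\varphi_{a_l}(a_j).$$
The $m$ points $\zeta_j$ are distinct. Partial fractions for $\prod_\beta G_\beta$, evaluated at $\zeta=i$, give
$$\prod_\beta Q_\beta(w_\beta)=\prod_\beta Q_\beta(0)+\sum_{j=1}^m\frac{R_j}{i-\zeta_j}\prod_{\beta\not\ni j}G_\beta(\zeta_j).\tag{3}$$

**Counting Rotations.** The first term of (3) is one rotation. Fix $j$ and a block $\beta\not\ni j$. Since $|\zeta_j-4\beta|\ge3$, the corresponding $w$ is real and bounded away from $0$ and $\pm1$. It depends only on $y_j$. By (2), $G_\beta(\zeta_j)$ is a combination of two rotations with query field $j$, whose coefficients are bounded functions of $y_j$.

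The $j$-th summand of (3) thus expands into at most $2^{b-1}$ terms. Each is a rotation, times one bounded function of $y_j$, times at most $e-1$ bounded functions $\varphi_{a_l}(a_j)$ of $(y_j,y_l)$. Applying (1) to these functions gives
$$d_{\rm rel}\le(m+1)\big(1+m\,2^{b-1}2^{e}\big).\tag{4}$$

### 3.3 DISCUSSION

Take $b=e=\lceil\sqrt m\rceil$ in (4). Our main result is that the square root is optimal.

**Theorem 3.2.** *There is $n_0=n_0(m)$ such that, whenever every $X_l$ has at least $n_0$ elements,*
$$2^{\sqrt{m/40}-2}\ \le\ d_{\rm rel}\ \le\ (m+1)^2\,4^{\lceil\sqrt m\rceil}.$$
*The upper bound holds for all bounded vocabularies. See the proof of the lower bound in Appendices A.3–A.6.*

By linearity, any sum of $r$ products of bounded real embeddings equals a combination of $r\,2^{O(\sqrt m)}$ relation-aware rotations, whatever the vocabulary size. In the other direction, a polynomial-width RFM that represents all products must use something beyond one attention layer and a linear readout. Modulus amplification is one such addition. Table 1 summarizes the comparison.

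Table 1: Terms needed for one product of order $m$ on large vocabularies.

| Interaction type | Modulus | Number of terms |
|---|---|---|
| Ordinary product | free | $1$ |
| Field- or instance-aware rotation | one | $2^m$ |
| Relation-aware rotation | one | $2^{\Theta(\sqrt m)}$ |

## 4 FURTHER STUDY

**Vocabulary Size.** We give no explicit value for $n_0$, but some largeness assumption is necessary. With $N=\sum_l|X_l|$ features in total, $d_{\rm ins}\le N+1$. To see this, rescale so that $|x_l|<1$. The function $\prod_l\frac{z+x_l}{1+x_lz}$ is a rotation for $|z|=1$ and equals $P$ at $z=0$. Over the common denominator $\prod_l\prod_{x\in X_l}(1+xz)$, its numerator has degree at most $N$. Interpolating at $N+1$ points of the circle proves the claim.

**Approximation and Diverging Weights.** The theorems concern exact representation. For approximation they show that the readout must explode.

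**Corollary 4.1.** *Let the vocabularies be finite and $(m+1)^2\le d<d_{\rm rel}$. Then combinations of $d$ relation-aware rotations approximate $P$ arbitrarily well, and the norm of their coefficients tends to infinity whenever the error tends to zero.*

*Proof.* The coefficient of $t^m$ in $\prod_l(1+tx_l)^{i\gamma}$ is a polynomial in $\gamma$ of degree at most $m$, and its value at $\gamma=-i$ is $P$. So $P$ is a fixed combination of its values at $\gamma=0,\dots,m$. Each value is a limit of $m$-th difference quotients in $t$, which use $m+1$ rotations. If the coefficients stayed bounded along a sequence with vanishing error, compactness would give an exact representation with $d$ terms. ∎

**More Query Fields.** Suppose each factor may depend on $k$ common query fields and one further field. The construction of Section 3.2 also works for bounded complex inputs. We can therefore apply it recursively to the $e$ bounded functions, in place of (1). With $b=\lceil m^{1/(k+1)}\rceil$ this gives $2^{O_k(m^{1/(k+1)})}$ terms. We have a matching lower bound only for $k\le1$.

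## 5 RELATED WORK

**Width Needed for Products.** Lin et al. (2017) and Rolnick & Tegmark (2018) show that a shallow network needs $2^m$ smooth neurons to reproduce the Taylor expansion of $P$. The Waring rank of $P$ is $2^{m-1}$ (Carlini et al., 2012). In these models the inputs enter linearly. Lower bounds that allow learned embeddings usually rely on matricization rank (Cohen et al., 2016; Levine et al., 2020), which equals one for $P$. Corollary 4.1 parallels the diverging components of low-rank tensor approximation (de Silva & Lim, 2008).

**Sums of Unit-Modulus Functions.** Linear combinations of low-degree polynomials over finite fields are studied in circuit complexity (Williams, 2018). A square-root saving of a different kind occurs for OR modulo composites (Barrington et al., 1994). Our theorems need large vocabularies and do not imply Boolean lower bounds. Valuations of unit-modulus algebraic functions were used by Grasegger et al. (2019) to study flexible planar frameworks. The interpolation in $t$ is Ben-Or's device (see Nisan & Wigderson, 1997).

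## 6 CONCLUSION

One product of order $m$ costs exactly $2^m$ rotations without attention and $2^{\Theta(\sqrt m)}$ with one self-attentive layer. This measures both the benefit of relation-aware coefficients and the cost of fixing the modulus. The constant in the exponent, an explicit vocabulary threshold, and lower bounds for several layers remain open.

## A THEORETICAL ANALYSIS

In this appendix the indices $1,\dots,m$ are called *sites*, and "field" has its algebraic meaning.

### A.1 REDUCTION TO ALGEBRAIC PHASES

We use standard facts on semialgebraic sets (Bochnak et al., 1998): cell decomposition, semialgebraic choice, Tarski's transfer principle, and the equality of the dimensions of a set and its Zariski closure. We also use that every two-coloring of a sufficiently large $m$-dimensional grid has a monochromatic subgrid of any prescribed side (Erdős, 1964).

**Lemma A.1.** *Suppose $P$ is a combination of $d$ rotations of one kind on grids with arbitrarily large sides. Then the same holds on some open box in $\mathbb R^m$, with semialgebraic phases.*

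*Proof.* **Step 1: finitely many parameters per feature.** We find $N$ and fixed semialgebraic maps with the following property. On arbitrarily large grids there are a representation and vectors $\xi_l(x_l)\in\mathbb R^N$, with first coordinate $x_l$, such that each phase is one of the fixed maps applied to the vectors of its arguments. In the instance-aware case, let $\xi_l(x_l)$ list $x_l$ and the phase values.

In the relation-aware case, we may assume that the query sites of the terms are the same for all grids. Treat the pairs of sites one at a time, say $\{1,2\}$ first. Let $U_t(a,b)$ be the factor of term $t$ on this pair, with $U_t=1$ if neither site is its query. At a grid point $(a,b,c)$, where $c=(x_3,\dots,x_m)$, the representation reads
$$\sum_{t=1}^d f_t(a,c)\,g_t(b,c)\,U_t(a,b)=f_0(a,c)\,g_0(b,c).$$
Let $v(a,b,c)\in\mathbb C^{d+1}$ be the coefficient vector of this equation for $U(a,b)$.

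Start with an empty list $\mathcal C$. Color $(a,b,c)$ by whether $v(a,b,c)$ lies in the span of $\{v(a,b,c'):c'\in\mathcal C\}$, and pass to a large monochromatic subgrid. If the color is "no", add one $c$ from the subgrid to $\mathcal C$ and repeat. Each repetition enlarges the span for every remaining $(a,b)$. After at most $d+1$ repetitions the color is "yes".

Now replace $U(a,b)$ by a semialgebraically chosen unit-modulus solution of the equations for $c'\in\mathcal C$, keeping the prescribed entries equal to 1. A solution exists, and any solution satisfies all equations on the subgrid. Append the numbers $f_t(a,c')$ to $\xi_1(a)$ and $g_t(b,c')$ to $\xi_2(b)$. The factors on other pairs are unchanged, so we can continue with the next pair.

**Step 2: from grids to a box.** For a coefficient vector $w$, let $Z_w\subset(\mathbb R^N)^m$ be the semialgebraic set on which the fixed maps satisfy the representation. Pass to a nonprincipal ultrapower $R$ of $\mathbb R$. For some $w$ over $R$, the set $Z_w$ contains a product $\prod\Xi_l$ of infinite sets, each with distinct first coordinates.

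Let $V_l\subset R^N$ be a minimal algebraic set containing infinitely many points of $\Xi_l$. It is irreducible, and those points are Zariski dense in it. Hence $Z_w\cap\prod V_l$ has dimension $\sum\dim V_l$. By cell decomposition it contains a product of semialgebraic sets $O_l\subset V_l$ with $\dim O_l=\dim V_l$.

Each $O_l$ is Zariski dense in $V_l$, so its first coordinate takes infinitely many values and covers an interval. Choosing semialgebraic sections over these intervals gives the required representation over $R$. Tarski's principle transfers it to $\mathbb R$. ∎

Order $\mathbb R(x_1,\dots,x_m)$ so that $x$ is infinitesimally close to a point of this box. Let $\mathcal R$ be the real closure, let $\mathbb K=\mathcal R(i)$, and let $*$ be conjugation on $\mathbb K$. For $S\subset[m]$, let $K_S\subset\mathbb K$ be the algebraic closure of $\mathbb C(x_l:l\in S)$. It is stable under $*$. We abbreviate $K_j$, $K_{jl}$ and $K_{-j}=K_{[m]\setminus j}$.

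From now on, a *phase* is an element $u$ with $uu^*=1$. Evaluating Lemma A.1 at the point $x$ gives a representation of $P$ in $\mathbb K$. Its phases lie in the fields $K_l$ in the instance-aware case, and in the fields $K_{jl}$ in the relation-aware case.

Algebraically independent extensions of an algebraically closed field are linearly disjoint (Lang, 2002, Ch. VIII). So $\bigotimes_lK_l$ over $\mathbb C$, and $\bigotimes_{l\ne j}K_{jl}$ over $K_j$, are subrings of $\mathbb K$. To *contract* a site of such a tensor is to apply a linear functional to that factor. A nonzero tensor can always be contracted at a given site so that it stays nonzero.

### A.2 PROOF OF THEOREM 3.1

Let $L/\Omega$ be one of $K_l/\mathbb C$ and $K_{jl}/K_j$. A *place* is an $\Omega$-embedding of $L$ into the algebraically closed field $\Omega\{\!\{\epsilon\}\!\}$ of Puiseux series. We write $\nu$ both for the place and for its order in $\epsilon$. Every $f\in L\setminus\Omega$ has a pole, because $f\mapsto\epsilon^{-1}$ extends to a place.

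The conjugate place $\nu^*$ expands $f^*$ at $\nu$ and then conjugates the coefficients. Thus $\nu^*(f)=\nu(f^*)$, and
$$\nu(u)+\nu^*(u)=0\qquad\text{whenever } uu^*\in\Omega\setminus\{0\}.\tag{5}$$

**Lemma A.2.** *Let $\Phi=\sum_tu_t\otimes G_t\ne0$, where the $u_t\in L$ are phases and the $G_t$ lie in an $\Omega$-vector space. At least one of the following holds.*

*(a) $\Phi=\phi\otimes G$ with $\phi\phi^*\in\Omega$.*

*(b) Some contraction of $L$ keeps $\Phi$ nonzero and kills at least half of the $u_t$.*

*Proof.* Let $V\subset L$ be the smallest subspace that carries the first factor of $\Phi$. If $fg^*\in\Omega$ for all $f,g\in V$, then $V$ is a line and (a) holds.

Otherwise take $f,g\in V$ and a pole $\nu$ of $fg^*$, so that $\nu(f)+\nu^*(g)<0$. Consider the coefficient of $\epsilon^{\nu(f)}$ at $\nu$ and the coefficient of $\epsilon^{\nu^*(g)}$ at $\nu^*$. Both functionals keep $\Phi$ nonzero. A phase surviving both would have $\nu(u)+\nu^*(u)<0$, contrary to (5). So one of them gives (b). ∎

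**Lemma A.3.** *If a nonzero tensor $\bigotimes_l\phi_l$ is an $\Omega$-combination of $d$ tensor products of phases, then $\phi_l\phi_l^*\notin\Omega$ for at most $\log_2d$ sites.*

*Proof.* At each such site (a) fails. Contracting by (b) halves the number of terms and leaves a nonzero multiple of the product of the other factors. At least one term must remain at the end. ∎

For $P=\bigotimes x_l$ we have $x_lx_l^*=x_l^2\notin\mathbb C$ at all $m$ sites, so $d\ge2^m$. By Lemma A.1, fewer than $2^m$ rotations can work only on grids whose smallest side is bounded in terms of $m$. This proves Theorem 3.1.

### A.3 MOVING POLES

We now fix a representation with $d$ relation-aware terms and put $\ell=\log_2d$. Grouping the terms by query site gives
$$P=\sum_jF_j,\qquad F_j=\sum_{t\in T_j}w_t\prod_{l\ne j}u_{t,l},\qquad u_{t,l}\in K_{jl}.\tag{6}$$
Let $A_{jl}=K_j\otimes_{\mathbb C}K_l\subset K_{jl}$, and let $E_{jl}$ be its fraction field.

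For a $\mathbb C$-isomorphism $\iota:K_l\to K_j$, let $\mathfrak p_\iota\subset A_{jl}$ be the kernel of $a\otimes b\mapsto a\,\iota(b)$. Each element of $E_{jl}$ is a rational function over $K_j$ on a smooth projective complex curve whose function field lies between $\mathbb C(x_l)$ and $K_l$. The $K_j$-points of this curve that are not $\mathbb C$-points are the restrictions of the maps $\iota$. At such a point, $\epsilon=x_l-\iota(x_l)$ is a local parameter.

Expansion in $\epsilon$ extends to a place of $K_{jl}/K_j$, which we call a *moving place over $\iota$*. It has three properties.

- **(M1)** Each $b\in K_l$ expands as $\iota(b)+O(\epsilon)$. In particular, $A_{jl}$ has no moving poles.
- **(M2)** A nonzero $f\in E_{jl}$ has a pole over $\iota$ exactly when $1/f$ lies in the maximal ideal of the localization $(A_{jl})_{\mathfrak p_\iota}$.
- **(M3)** Each $f\in E_{jl}\setminus A_{jl}$ has a moving pole. Otherwise it is regular on an affine open set defined over $\mathbb C$, and so lies in $A_{jl}$.

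**Lemma A.4.** *Either $d\ge2^{0.43m-1}$, or there are $j$ and $S\subset[m]\setminus j$ with $|S|>m/10$ such that $F_j$ stays nonzero when reduced modulo $A_{jl}$ at every $l\in S$.*

*Proof.* Fix conjugate places $\nu_l^\pm$ of $K_l/\mathbb C$ with $x_l\mapsto\epsilon_l^{-1}$. Let $\lambda_l^\pm$ be the coefficients of $\epsilon_l^{-1}$. By (5), every phase is killed by one of them. Both take the value 1 at $x_l$, which is a multiple of a sum of two phases. Hence they are linearly independent.

Extend $\nu_l^+$ to a place of $K_{jl}/K_j$. Its conjugate extends $\nu_l^-$. The corresponding functionals $\Lambda^\pm:K_{jl}\to K_j$ extend $1\otimes\lambda^\pm_l$, and again every phase is killed by one of them. The pair $(\Lambda^+,\Lambda^-)$ maps $A_{jl}$ onto $K_j^2$. So there is a $K_j$-linear projection $\pi:K_{jl}\to A_{jl}$ with $\Lambda^\pm\pi=\Lambda^\pm$.

Expand each $F_j$ using $1=\pi+(1-\pi)$ at every site. Suppose the second alternative fails. Then all components with $1-\pi$ at more than $m/10$ sites vanish. So $P$ is a sum of at most $d\,2^{0.47m}$ products
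$$w_t\prod_{l\in S}(1-\pi)u_{t,l}\prod_{l\notin S\cup j}\pi u_{t,l},\qquad |S|\le m/10.\tag{7}$$
Here we used the entropy bound for binomial sums.

For $\sigma\in\{\pm\}^m$, the places $\nu_l^{\sigma_l}$ embed $\bigotimes K_l$ into the field of Hahn series in $\epsilon_1,\dots,\epsilon_m$, with exponents in $\mathbb Q^m$ ordered lexicographically. That field is algebraically closed, so the embedding extends to $\mathbb K$. The image of $K_{-l}$ lies in the algebraically closed subfield of series not involving $\epsilon_l$.

The coefficient of $\prod_l\epsilon_l^{-1}$ in $P$ is 1. Suppose $\Lambda^{\sigma_l}u_{t,l}=0$ for some $l\notin S\cup j$. Then (7) is a sum of products of an element of $K_{-l}$ and an element of $\ker\lambda_l^{\sigma_l}$, so its coefficient is zero. Each product (7) therefore contributes for at most $2^{|S|+1}$ choices of $\sigma$. Hence $2^m\le d\,2^{0.47m}\,2^{0.1m+1}$. ∎

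**Lemma A.5.** *For distinct $j,l,l'$, the tensor $F_j$ vanishes when reduced modulo $E_{jl}$ at $l$ and modulo $E_{jl'}$ at $l'$.*

*Proof.* Let $\mathcal N$ be the field generated by all pair fields other than $K_{jl}$. We claim that $K_{jl}\cap\mathcal N=E_{jl}$.

Write $f\in K_{jl}\cap\mathcal N$ as a ratio of polynomials in finitely many elements $z$ of those pair fields. Consider the $K_{jl}$-algebra generated by the $z$, all the variables, the inverse of the denominator, and the inverses of the leading coefficients of polynomial equations for the $z$ in their own variables. By Chevalley's theorem and the density of $\mathbb C$-points, it has a homomorphism to $K_{jl}$ that sends every $x_k$ with $k\ne j,l$ into $\mathbb C$. This homomorphism fixes $f$ and sends each $z$ into $K_j$ or $K_l$. So $f\in E_{jl}$, which proves the claim.

Consequently each $\alpha\in\mathrm{Gal}(K_{jl}/E_{jl})$ extends to the compositum so as to fix all other pair fields. The same holds for $\alpha'\in\mathrm{Gal}(K_{jl'}/E_{jl'})$, and the two extensions commute. The product $P$ and each $F_k$ with $k\ne j$ are fixed by at least one of them. By (6), $(\alpha-1)(\alpha'-1)F_j=0$. The common kernels of the maps $\alpha-1$ and of the maps $\alpha'-1$ are $E_{jl}$ and $E_{jl'}$, so the lemma follows. ∎

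### A.4 ISOLATING A PRODUCT

The first alternative of Lemma A.4 is stronger than the bound we want. Assume the second, relabel so that $j=1$, and put $\Omega=K_1$.

**Lemma A.6.** *Contracting sites of $F_1$ yields a nonzero tensor $\Psi=\bigotimes_{l\in I}\phi_l$ with $|I|\ge m/20-2\ell-3$, where each $\phi_l$ lies in $E_{1l}$, has a moving pole, and satisfies $\phi_l\phi_l^*\in\Omega$.*

*Proof.* **Finding a joint pole.** Contract the sites outside $S$, keeping the image in $\bigotimes_{l\in S}K_{1l}/A_{1l}$ nonzero. If this image does not lie in $\bigotimes E_{1l}/A_{1l}$, it stays nonzero under some functional at one site $l$ that kills $E_{1l}$. Apply that functional and remove $l$ from $S$. By Lemma A.5, the image now lies in $\bigotimes E_{1l}/A_{1l}$. In either case $|S|\ge m/10-1$.

By (M1) and (M3), the coefficients of negative powers at moving places vanish on $A_{1l}$ and separate the points of $E_{1l}/A_{1l}$. So there are moving places $\nu_l$ and such coefficients $\rho_l$, for $l\in S$, whose joint application leaves the tensor nonzero.

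**Removing terms with few poles.** Call a term $t$ *poor* if $\nu_l(u_{t,l})\ge0$ for at least half of the $l\in S$. The functional $\rho_l$ kills the term at every such site. By averaging, some $\rho_l$ kills at least half of the surviving poor terms. After at most $\ell+1$ contractions no poor term survives, and the tensor is still nonzero.

**Reaching a product.** Apply Lemma A.2(b) as long as it is available at some site. This happens at most $\ell$ times. Then (a) holds at every remaining site, so the tensor is a nonzero product $\bigotimes\phi_l$ with $\phi_l\phi_l^*\in\Omega$. At least $|S|-2\ell-1$ sites remain.

**Counting the poles of the product.** Let $B$ be the set of remaining sites with $\nu_l(\phi_l)\ge0$. For $l\in B$, take the coefficient of $\epsilon^{\nu_l^*(\phi_l)}$ at $\nu_l^*$. By (5) this exponent is at most zero. So the functional is nonzero on $\phi_l$ and kills every phase with a pole at $\nu_l$.

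Some term survives all these functionals, and it has no pole at any $\nu_l$ with $l\in B$. Since it is not poor, $|B|<|S|/2$. By Lemma A.5, at most one $\phi_l$ lies outside $E_{1l}$. Contract that site and the sites of $B$. At least $|S|/2-2\ell-2\ge m/20-2\ell-3$ sites remain. ∎

### A.5 TRANSFER BETWEEN QUERY SITES

A moving pole of $F_1$ at site $j$ can be cancelled only by $F_j$. We use this to compare $\Psi$ with the terms of $F_j$. A $\mathbb C$-isomorphism $\iota:K_j\to\Omega$ induces $\iota\otimes1:E_{jl}\to E_{1l}$, which we also denote by $\iota$.

**Lemma A.7.** *Let $\Psi=\bigotimes_{l\in I}\phi_l\neq0$ be obtained by contracting sites of $F_1$, with all $\phi_l\in E_{1l}$. Suppose that $j\in I$ and that $\phi_j$ has a pole over $\iota:K_j\to\Omega$. Then*
$$\bigotimes_{l\in I\setminus j}\iota^{-1}\phi_l\ \in\ W_j:=\operatorname{span}_{K_j}\Big\{\bigotimes_{l\in I\setminus j}u_{t,l}\ :\ t\in T_j\Big\}.$$

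*Proof.* By linear disjointness over $\Omega$, the moving place extends to an embedding $\mathbb K\to K_{-j}\{\!\{\epsilon\}\!\}$ that fixes $K_{-j}$ and sends $x_j$ to $\iota(x_j)+\epsilon$.

The elements $\iota(x_j)$ and $x_l$, for $l\ne1,j$, are algebraically independent. So every nonzero polynomial in $x_2,\dots,x_m$ has order zero, and hence so does every nonzero element of $K_{-1}$. Taking constant terms gives a field embedding $\hat\iota:K_{-1}\to K_{-j}$, which agrees with $\iota$ on each $E_{jl}$ with $l\neq 1$.

Neither $P$ nor any $F_k$ with $k\ne1,j$ has a pole, because each of their factors lies in $K_{-1}$ or $K_{-j}$. By (6), $F_1+F_j$ has no pole.

For $l\ne1,j$, elements of $K_{jl}$ expand in the algebraically closed subfield $K_{1l}\{\!\{\epsilon\}\!\}$. Elements of $K_{1j}$ expand in $\Omega\{\!\{\epsilon\}\!\}$. So the coefficients of $F_1$ and $F_j$ lie in $\bigotimes_{l\ne1,j}K_{1l}$, and we can apply to them the contractions that define $\Psi$.

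Under these contractions, $F_1$ becomes $\phi_j(\epsilon)\Psi'$, where $\Psi'=\bigotimes_{l\in I\setminus j}\phi_l$. Choose a $K_j$-basis $(G_s)$ of $W_j$. Then $F_j$ becomes
$$\sum_sh_s(\epsilon)G_s(\epsilon),\qquad h_s\in\Omega\{\!\{\epsilon\}\!\}.$$
The constant terms $\hat\iota(G_s)$ are linearly independent over $\Omega=\hat\iota(K_j)$. So the leading coefficient of this sum lies in $\hat\iota(W_j)$. It cancels the leading coefficient of $\phi_j(\epsilon)\Psi'$, which has negative order. Hence $\Psi'\in\hat\iota(W_j)$. ∎

### A.6 PROOF OF THEOREM 3.2

Take $\Psi$ and $I$ from Lemma A.6. We show that
$$|I|\le(\ell+1)(2\ell+1).\tag{8}$$
We may assume that $I$ is nonempty. An automorphism $g$ of $\Omega$ over $\mathbb C$ acts on each $E_{1l}$ as $g\otimes1$. Say that $g$ *fixes* site $l$ if $g\phi_l\in\Omega\phi_l$. The automorphisms that fix a given site form a group.

**One Symmetry for Each Site.** For $j\in I$, choose $\iota_j$ over which $\phi_j$ has a pole. Define maps of $\Omega$ by
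$$s_j=\iota_j\circ*\circ\iota_j^{-1},\qquad g_j=s_j\circ * .$$
Then $s_j$ is conjugate-linear and $g_j$ is $\mathbb C$-linear. Let $\tilde s_j=s_j\otimes*$ act on $E_{1l}$. We have $g_j\phi_l=\tilde s_j(\phi_l^*)$, and $\phi_l^*$ is an $\Omega$-multiple of $1/\phi_l$. Therefore
$$g_j\text{ fixes } l\iff\phi_l\cdot\tilde s_j\phi_l\in\Omega.\tag{9}$$

By Lemma A.7, $\bigotimes_{l\ne j}\iota_j^{-1}\phi_l$ is a combination of at most $d$ products of phases. Apply Lemma A.3 over $K_j$ and transport the conclusion by $\iota_j$. By (9), *$g_j$ fixes all but at most $\ell$ sites of $I\setminus j$.*

On the other hand, *$g_j$ does not fix $j$.* The map $a\otimes b\mapsto a\,\iota_j(b)$ intertwines $\tilde s_j$ with $s_j$, so $\tilde s_j$ preserves $\mathfrak p_{\iota_j}$. By (M2), both $\phi_j$ and $\tilde s_j\phi_j$ have a pole over $\iota_j$. Their product is therefore not in $\Omega$.

**Independent Symmetries.** Join distinct $j,l\in I$ when $g_j$ does not fix $l$ or $g_l$ does not fix $j$. This graph has at most $\ell|I|$ edges. By Turán's theorem it has an independent set $\{o,j_1,\dots,j_k\}$ with
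$$k+1\ge\frac{|I|}{2\ell+1}.$$
Contract all other sites of $\Psi$, keeping it nonzero. For $\tau\in\{0,1\}^k$, put
$$g_\tau=g_{j_1}^{\tau_1}\cdots g_{j_k}^{\tau_k},\qquad \Psi_\tau=\bigotimes_{q=1}^kg_\tau\phi_{j_q}.$$

The line spanned by the $q$-th factor of $\Psi_\tau$ depends only on $\tau_1,\dots,\tau_q$. Given the earlier bits, the two values of $\tau_q$ give different lines. Splitting a linear relation according to the first factor, then the second, and so on, shows that the $2^k$ tensors $\Psi_\tau$ are linearly independent over $\Omega$.

Each $g_\tau$ fixes $o$, and $g\,\mathfrak p_\iota=\mathfrak p_{g\iota}$ for every $g$ and $\iota$. By (M2), $\phi_o$ therefore has a pole over $g_\tau^{-1}\iota_o$. Lemma A.7, applied at this pole, gives
$$\iota_o^{-1}\Psi_\tau\in W_o\qquad\text{for every }\tau.$$
The space $W_o$ does not depend on $\tau$ and has dimension at most $d$. Hence $2^k\le d$, which proves (8).

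**Conclusion.** Lemma A.6 and (8) give
$$\frac m{20}\le2\ell^2+5\ell+4\le2(\ell+2)^2,$$
so $\log_2d\ge\sqrt{m/40}-2$. By Lemma A.1, a representation with fewer terms can exist only on grids whose smallest side is bounded in terms of $m$. Together with (4), this proves Theorem 3.2. ∎
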